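# How to Reach EFX by Adding a Bounded Number of Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many goods must be added to a fair division instance before everything can be allocated in a way that is envy-free up to any good (EFX). The added goods must be copies of existing goods, and an agent may receive several copies of the same good. We prove that for $n$ agents with additive, non-negative valuations, $n^{O(n)}$ copies always suffice, whatever the number of goods and their values. The resulting allocation is exactly EFX and leaves nothing unallocated. It can be chosen so that no agent is worse off than in a given allocation that is envy-free up to one good. No bound in terms of $n$ exists if one demands envy-freeness, or if the given allocation may only be extended, even for two agents with identical valuations.

## 1 Introduction

Indivisible goods often cannot be divided without envy. A prominent relaxation is *envy-freeness up to any good* (EFX) [8]: an agent may envy another agent's bundle, but not after any single good is removed from it. Whether all goods can always be allocated in this way under additive valuations is a central open problem in fair division.

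When a guarantee is out of reach for the given goods, one may adjust the supply. For deleting goods, it is known that an adjustment bounded in the number $n$ of agents is enough: an EFX allocation exists after giving up at most $n-1$ goods [10]. Bentert, Bredereck, Deltl, Jain, and Kellerhals [3] argue that giving up goods is often not an option, and study adding goods from a pool instead. They show that envy between two agents with non-proportional valuations can always be resolved by adding enough copies. The number of copies, however, depends on the values.

We ask whether *adding* a number of goods bounded in $n$ is enough for EFX. Inventing new goods would make this trivial, so we only allow copies of goods in the instance. With $m$ goods, $(n-1)m$ copies suffice, as everybody can then receive everything. The deletion result does not directly give more. Handing each leftover good to every agent can destroy EFX, because a bundle containing a nearly worthless good must be nearly unenvied.

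**Related work.** For additive valuations, complete EFX allocations exist when the agents rank the goods identically [18] and for three agents [9]. Recent preprints cover four agents [5] and three types of goods [20], and obtain a $1/\sqrt2$-approximation in general [19]. The number of deleted goods can be reduced to $n-2$ [4]. For general monotone valuations, EFX allocations need not exist [2].

Adding copies goes back to the course allocation mechanism of Budish [7]. Closest to our question is the work of Akrami et al. [1], who show that $n-2$ copies suffice to give additive agents their original maximin shares; see Farhat [11] for a lower bound. They suggest studying envy-freeness and EFX under such augmentation. Their model gives each agent at most one instance of a good, whereas we follow [3] and allow several. Lin et al. [16] refine the complexity analysis of [3] for bounded supply. Gorantla et al. [13] and Gagushin et al. [12] obtain envy-free allocations when goods have many copies and valuations are sufficiently distinct, with thresholds that depend on the valuations. Bounded compensation is known to eliminate envy when it is paid in divisible money [6, 14].

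**Our contributions.** We prove that, for all additive, non-negative valuations, adding $n^{O(n)}$ copies yields a complete EFX allocation (Theorem 13). To our knowledge, no bound depending on $n$ alone was known for general $n$. Thus, for each fixed number of agents, every instance is a constant number of copies away from one that satisfies the EFX conjecture. The result is existential, and it beats the trivial bound only when the number of goods is large compared with $n$. Observation 1 shows that such a bound requires both relaxing envy-freeness and changing the initial allocation.

The proof turns the distinction between proportional and non-proportional agents from [3] into an induction. If a group of agents disagrees substantially, a bounded number of copies splits it into two parts that do not envy each other. We show that the parts can then be treated independently (Section 3). If the group nearly agrees, we hand out goods in decreasing order and move to ever smaller values until a disagreement becomes substantial (Section 5). Two obstacles arise on the way. There may be arbitrarily many scales, so we must pass almost all of them without adding copies. Moreover, some bundles may be envied for their large goods alone and so cannot accept small ones (Section 4).

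We use envy-cycle elimination [17], its application to sorted goods [18], cycles of minimal envied subsets [10], and envy-eliminating payments [14].

## 2 Preliminaries

Let $A$ be a set of $n\ge2$ agents and $P$ a finite, nonempty set of goods. Each agent $a$ has an additive valuation $v_a$ with non-negative real values. A *copy* of a good is a new good with the same value for every agent.

An *allocation* consists of disjoint bundles $X_j$ and a bijection $\pi$ from agents to bundles. A bundle keeps its index when it changes hands. The allocation is *complete* if every good is in a bundle. The *utility* of $a$ is $u_a=v_a(X_{\pi(a)})$, and her *margin* over bundle $j$ is $u_a-v_a(X_j)$. She *envies* a set $Z$ if $v_a(Z)>u_a$, and the difference is her envy.

A set $Z$ is *safe* if nobody envies $Z-g$ for any $g\in Z$, including goods of value zero. Safe sets remain safe when utilities rise. An allocation is *EFX* if all bundles are safe. It is *EF1* if each agent's envy of each bundle can be removed by deleting some good from that bundle.

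**Observation 1.** *For every $m$ there is an instance with two identical agents in which every complete envy-free allocation needs at least $m$ added copies. It also has a complete EF1 allocation that cannot be made EFX just by adding fewer than $m$ copies.*

*Proof.* Take goods of values $(m+1)^i$ for $0\le i<m$ and two goods of value zero. With fewer than $m$ copies, each good occurs at most $m$ times. Two bundles of equal value then contain each valuable good equally often. So all $m$ valuable goods were copied, a contradiction.

For the second claim, hand out the valuable goods alternately and give each agent one worthless good. This is EF1, and every EFX extension of it is envy-free. ∎

We need two standard tools. The first is the usual vertex argument for linear programs, as used in [15].

**Lemma 2.** *Let goods be divided fractionally among at most $n$ bundles and one place for unallocated goods. Suppose that each good that is actually divided is worth at most $t_a$ to agent $a$. Then each good can be put entirely into a place holding a positive fraction of it, so that $a$'s value for each bundle changes by at most $n^2t_a$.*

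*Proof.* Consider all fractional divisions that use only these places and preserve every agent's value for every bundle. They form a polytope with one equation per good and at most $n^2$ further equations. At a vertex, at most $n^2$ goods are divided. Put each of them into any permitted place. ∎

To *split* goods *evenly* among some bundles means to give these bundles equal fractions and apply Lemma 2.

**Lemma 3.** *Consider at most $n$ agents with their bundles, and numbers $t_a>0$. Suppose that each agent $a$ has envy at most $e\,t_a$. Then the bundles can be reassigned, with $a$ losing at most $ne\,t_a$, so that some payments $y_j\in[0,n^2e]$ satisfy*
$$v_a(X_{\pi(a)})+y_{\pi(a)}t_a\ \ge\ v_a(X_j)+y_jt_a\quad\text{for all }a,j.$$
*There are also integer payments in $[0,n^2e+1]$ that violate these inequalities by at most $(1-1/n)t_a$.*

*Proof.* Scale so that $t_a=1$ and choose an assignment of maximum total utility. Nobody gains more than $e$, so nobody loses more than $(n-1)e$, and all envy is at most $ne$.

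Give the arc from $a$ to $b$ the length $v_a(X_{\pi(b)})-u_a$. No cycle has positive length. As in [14], paying each agent the length of a longest path starting at her satisfies the inequalities.

Modulo 1, the payments leave a gap of length at least $1/n$. Hence some common shift in $[0,1)$ brings all their fractional parts into $[0,1-1/n]$. Round the shifted payments down. ∎

Our induction concerns the following more general problem. Set $\delta=1/(6n)$ and $E=5n^2$.

> **Repair**
>
> **Input:** At most $n$ agents with positive additive valuations, partitioned into *groups*; a finite, nonempty *pool* $R$ of items; and a complete allocation of goods, each declared *loose* or *fixed*. Valuations are scaled so that $\max_{r\in R}v_a(r)=1$. Loose goods are copies of pool items. Fixed goods are worth at least $1-\delta$ to every agent.
>
> **Task:** Obtain a complete allocation that is EFX within each group by adding copies of pool items, moving loose goods, and reassigning bundles within groups.

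The *weight* of a set $D$ of goods is $\sum_{g\in D}\min_a v_a(g)$. A modification has *cost* at most $x$ if

1. it adds at most $x$ copies,
2. the goods that change their bundle have weight at most $x$, and
3. no utility and no margin drops by more than $x$.

The third condition includes margins over bundles of other groups. Costs add up when modifications are composed.

The *error* of an instance is the largest envy within a group, or zero if there is none. Its *rank* is the number of agents minus the number of groups. Let $F_d$ be the least positive integer such that all instances of rank at most $d$ and error at most $E$ have a repair of cost at most $F_d$. Clearly $F_0=1$.

We write $O^*(x)$ for a quantity bounded by $n^\gamma x$ with an absolute constant $\gamma$. **From now on, fix $d\ge1$ and assume that $F:=F_{d-1}$ is finite.** We will show that $F_d=O^*(F)$.

The *coin* $c$ of an instance is a multiset consisting of one most valuable pool item for each agent. Thus $1\le v_a(c)\le n$. We write $w_a=v_a/v_a(c)$. To *balance* a group means to apply Lemma 3 with $t_a=v_a(c)$ and make the integer payments in copies of the coin. If the envy in the group was at most $e$, this costs $O^*(e+1)$ and leaves envy at most $n$.

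## 3 When Valuations are not Proportional

Large margins allow us to split a group.

**Lemma 4.** *In an instance of rank at most $d$, let one group be divided into two nonempty parts. Suppose that the refined instance has error at most $E$, and that each agent in either part has margin at least $F$ over each bundle of the other part. Then the instance has a repair of cost at most $F$.*

*Proof.* The refined instance has rank at most $d-1$. Repairing it at cost $F$ leaves these margins non-negative. ∎

Let $B=2n^3(F+E)+n$. We call a group $C$ *proportional* if
$$w_a(Q)\le(1+1/n)\,w_b(Q)+B \tag{1}$$
for all $a,b\in C$ and all sets $Q$ of loose goods held by $C$. In a proportional group, every such set $D$ satisfies
$$\sum_{g\in D}\min_{b\in C}v_b(g)\le x\quad\Longrightarrow\quad v_a(D)\le n^2(2x+B)\ \text{ for all }a\in C. \tag{2}$$
To see this, partition $D$ by the agent attaining the minimum and apply (1) to each part.

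The next lemma is a quantitative relative of Lemma 1 in [3].

**Lemma 5.** *An instance of rank at most $d$ and error $e$ with a non-proportional group has a repair of cost $O^*(F+e)$.*

*Proof.* Let $a,b\in C$ and $Q$ violate (1). Sort $Q$ by decreasing ratio $w_a/w_b$, and let $Q'$ be the shortest prefix with $\max_{x\in C}w_x(Q')\ge B$. This maximum is at most $B+1$, and
$$w_b(Q')\le \tfrac n{n+1}w_a(Q')\le\tfrac n{n+1}(B+1).$$
So the numbers $w_x(Q')$ for $x\in C$ span an interval of length at least $(B-n)/(n+1)$. Hence some $\theta$ in this interval has distance at least $(B-n)/(2n^2)=n(F+E)$ from all of them. Let $C^+$ and $C^-$ be the members above and below $\theta$.

Take $Q'$ out of the bundles and balance all groups. Split $Q'$ evenly among the $h\le n$ bundles not held by $C^-$, including those of the other groups. Give $\lfloor\theta/h\rfloor$ coins to each bundle of $C^-$. With $C$ divided into $C^+$ and $C^-$, the error is at most $n+2n^2\le E$. All margins between the two parts are at least $(F+E)-2n-n^2\ge F$.

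These changes cost $O^*(F+e)$. Indeed, the members of $C$ value $Q'$ at $O^*(F)$. An agent outside $C$ may value $Q'$ highly, but up to rounding no bundle receives a larger share of it than hers. Now apply Lemma 4. ∎

Groups cannot simply be repaired one by one, since the goods that one group moves may be very valuable to an outsider. We therefore first make each group give up the goods that outsiders like best relative to it.

**Lemma 6.** *Suppose that every instance with one group, rank at most $d$, and error at most $E$ has a repair of cost at most $G$. Then $F_d=O^*(F+G)$.*

*Proof.* Consider an instance of rank at most $d$ and error at most $E$. Write $v_C=\sum_{a\in C}v_a$ for a group $C$, and set $G'=n^3(2G+B)$ and $L=2nG'$.

For $a\notin C$ and a set $S$ of loose goods, sort $S$ by decreasing ratio $v_a/v_C$. Let $\mathrm{top}_{C,a}(S)$ be the shortest prefix of $v_C$-value at least $L$, or $S$ itself if there is none. Its $v_C$-value is at most $L+n$. Comparing ratios gives
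$$D\subseteq S\setminus \mathrm{top}_{C,a}(S),\ \ v_C(D)\le G'\quad\Longrightarrow\quad v_a(D)\le\frac{v_a(\mathrm{top}_{C,a}(S))}{2n}. \tag{3}$$
Let $S_C$ be the set of loose goods held by $C$, and define
$$Q_C=\bigcup_{a\notin C}\mathrm{top}_{C,a}(S_C),\qquad Q=\bigcup_CQ_C,\qquad T_C=Q_C\cup\bigcup_{a\notin C}\mathrm{top}_{C,a}(Q).$$
Note that $v_C(T_C)=O^*(L)$.

**Phase 1: Creating margins.** Take $Q$ out of the bundles. Divide each $g\in Q$ equally among the bundles of the groups $C$ with $g\notin T_C$, or among all bundles if there is no such group. Round by Lemma 2. Bundles in the same group receive equal fractions, so the error is $O^*(L)$. Balance all groups.

Consider an agent $a$ in group $C'$ and a bundle $j$ of a group $C\ne C'$. Of each good in $T_C\setminus T_{C'}$, her bundle receives a fraction of at least $1/n$ and bundle $j$ receives nothing. Of each good outside $T_C\cup T_{C'}$, they receive equal fractions. Since $v_a(T_{C'})=O^*(L)$, her margin over $j$ changes by at least
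$$v_a(T_C)/n-O^*(L). \tag{4}$$
In particular, this phase costs $O^*(L)$.

**Phase 2: Repairing the groups.** If some group is now not proportional, apply Lemma 5. Otherwise, repair each group as an instance of its own, with the same pool.

By (2), the set $D$ of goods moved within $C$ has $v_C(D)\le G'$. Each of these goods lies in $S_C\setminus Q_C$, lies in $Q\setminus T_C$, lies in $T_{C'}$ for every group $C'$, or was added by balancing. To an agent $a\notin C$, the goods of the first two kinds are together worth at most $v_a(T_C)/n$, by (3). The others are worth $O^*(L)$. By (4), her margins over the bundles of $C$ drop by $O^*(L)$ over both phases. Hence the total cost is $O^*(L)=O^*(F+G)$. ∎

## 4 When some Bundles are Closed

We next consider EFX allocations in which only small goods are unallocated. We show that these can be completed so that either EFX is preserved or all envy becomes small.

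Throughout this section there are at most $d+1$ agents. The pool and the loose and fixed goods are as in Repair, but the allocation may be incomplete. A good is *large* if it is fixed and worth at least 1 to every agent. All other goods are *small*. **We assume that all large goods are allocated and that small goods are worth at most 2 to every agent.**

The *core* $H_j$ of bundle $j$ is its set of large goods. Cores will never change. A bundle is *closed* if somebody envies its core. In an EFX allocation, a closed bundle equals its core, and every other bundle is envied by at most 2.

A *claim* of agent $a$ on bundle $j$ is a safe set $Z\supseteq H_j$ that $a$ envies and that consists of goods of $X_j$ and at most one further small good. A change is *light* if it lowers no utility, adds $O^*(F)$ copies of small goods or pool items, and takes only small goods out of their bundles, of total weight $O^*(F)$.

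**Lemma 7.** *Let $X$ be an EFX allocation, and let $S$ be a nonempty proper subset of the agents that holds no closed bundle. There is a light change, in which the agents outside $S$ keep their bundles unchanged, that yields either a complete EFX allocation or an EFX allocation in which an agent outside $S$ has a claim on a bundle of $S$.*

*Proof.* Call the agents outside $S$ *outsiders*, and let $u^0$ be the utilities in $X$. Set
$$e=F+2E,\qquad \Gamma=n(e+3),\qquad N=2n^2+n(e+2)+n\Gamma+1 .$$

**Phase 1: A trial completion.** Split the unallocated goods evenly among the bundles of $S$, and add $F$ coins to each of these bundles. This changes margins within $S$ by at most $4n^2$, so the envy within $S$ is at most $E$. Repair $S$ as an instance of its own, which has rank at most $d-1$. Let $X'$ be the result and $\pi'$ its assignment. No utility is below $u^0$. If no outsider envies a bundle of $S$, then $X'$ is complete and EFX, and we are done.

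Otherwise, we define disjoint sets $Y_j\supseteq H_j$, one for each bundle of $S$, and assign a *planned owner* in $S$ to each.

*Case 1: In $X$, some outsider has margin at most $N$ over a bundle of $S$.* Let $Y_j=X_j$, with its holder as planned owner.

*Case 2: All these margins exceed $N$.* The planned owners are given by $\pi'$. The margin of $a\in S$ over bundle $\pi'(a)$ is zero in $X'$, so it was at most $F+4n^2$ in $X$. Consequently, under $\pi'$, both the bundles of $X$ and those of $X'$ give $a$ utility at least $u^0_a-F-E$ and envy at most $F+E$ within $S$. The same holds for every fractional allocation $(1-\lambda)X+\lambda X'$ with $\lambda\in[0,1]$.

Choose $\lambda$ such that the least margin of an outsider over a bundle of $S$ equals $N$, and round by Lemma 2 to obtain the sets $Y_j$. Each planned owner $a$ values her set at least $u_a^0-e$. The least margin of an outsider over these sets is within $2n^2$ of $N$.

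In both cases, each planned owner values her own set at most $e$ below any other $Y_j$. Moreover, some outsider has margin at most $N+2n^2$ over some $Y_j$.

**Phase 2: Producing a claim.** Call a set $Z$ with $H_j\subseteq Z\subseteq Y_j$ *admissible* if nobody envies $Z-g$ for any small $g\in Z$. We maintain admissible bundles $Z_j$ held by $S$. Envy refers to the current utilities of all agents. We start from $X$ in Case 1, and from the cores, assigned arbitrarily, in Case 2.

A *bid* of agent $a$ on bundle $j$ is an admissible subset of $Y_j$ that $a$ envies and that has at most one good outside $Z_j$. If $Z_j$ is envied, then it is itself a bid. If there is a good $g\in Y_j\setminus Z_j$, then the holder of $Z_j$ envies $Z_j+g$, and a minimal envied set between $H_j$ and $Z_j+g$ is a bid of some agent. Hence a bundle without bids equals $Y_j$ and is not envied.

Repeat the following steps.

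1. While agents of $S$ form a cycle, possibly of length one, in which each has a bid on the bundle of the next, give them these bids. Their utilities rise strictly, so this terminates.
2. If an outsider has a bid, stop.
3. Start at a bundle that has been fed least often. As long as the current bundle has a bid, move to the bundle of a bidder. By step 1, this walk ends at a bundle $j$ without bids. *Feed* it by adding a copy of one item of the coin to $Y_j$. Each bundle receives the items of the coin in cyclic order.

Once bundle $j$ has been fed, we always have
$$v_a(Y_j)\le u_a+1\quad\text{for every agent }a. \tag{5}$$

Let $f_j$ count the feedings of bundle $j$, and let $f=\min_jf_j$. We claim that $f_j\le f+n\Gamma+1$ at all times. Suppose that the counts have a gap of length at least $\Gamma$, and call bundles above it high and the others low. A high bundle $h$ has gained at least $e+2$ coins more than a low bundle $\ell$. By (5), the planned owner $a$ of $h$ satisfies
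$$u_a\ge v_a(Y_h)-1>v_a(Y_\ell).$$
Thus the planned owners of high bundles hold exactly the high bundles and have no bids on low ones. The walk in step 3 therefore never crosses such a gap, which proves the claim.

The process stops before $f$ reaches $n(N+2n^2+2)$, as otherwise an outsider would violate (5). So it adds $O^*(F)$ copies.

In Case 1, utilities never drop below $u^0$. In Case 2, no outsider envies any $Y_j$ while $f<n(e+2)$, by the choice of $N$. So when the process stops, each $Y_j$ has gained at least $e+2$ coins, and (5) gives $u_a\ge u^0_a$ for all $a\in S$. In both cases the outsiders' bundles are still safe.

At the end, each $Y_j$ satisfies (5) or is a bundle of $X$ that is not closed. Either way, it is envied by at most 2, and it is not envied after removing a large good. Hence all admissible sets are safe. The allocation is therefore EFX, and the outsider's bid is a claim.

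Finally, a good that left its bundle was moved by the repair in Phase 1 or lies in some $Y_j\setminus Z_j$. The latter set is worth at most 2 to the holder of $Z_j$. So the change is light. ∎

**Lemma 8.** *From every EFX allocation, a light change leads to a complete allocation that is EFX or has envy at most $E$.*

*Proof.* Let $\Psi\le n^2$ be the number of pairs $(a,j)$ such that $a$ envies $H_j$. We proceed in rounds, each of which finishes the proof or decreases $\Psi$.

If no bundle is closed, split the unallocated goods evenly. The envy is then at most $2+4n^2\le E$.

Otherwise, *freeze* the holders of the closed bundles. While there are unfrozen agents, apply Lemma 7 to them. If this yields a complete EFX allocation, we are done. If $\Psi$ drops, unfreeze everybody and begin a new round. Otherwise, freeze the holder of the claimed bundle. The claim remains valid for the rest of the round, since the claimant and the holder are both frozen and utilities do not drop.

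Suppose that all agents become frozen. Each closed bundle is itself a claim of an agent who envies it. Each other bundle is claimed by an agent who was frozen before its holder. Following these claims backwards yields a cycle, and the order of freezing forces this cycle to contain a closed bundle.

Give every agent on the cycle her claim, using a new copy of its one further good where necessary. The allocation remains EFX, and $\Psi$ drops because some agent receives a core she envied. The goods removed from each bundle are worth at most 4 to its claimant.

There are at most $n^2+1$ rounds, each with at most $n$ applications of Lemma 7. Hence the overall change is light. ∎

## 5 When all Agents Form One Group

By Lemma 6, it remains to consider an instance with one group of at most $d+1$ agents and error at most $E$. We first add a coin to each bundle, so that every agent has a loose good of value 1. We then pick an agent, called 1, and list all loose goods as $g_1,\dots,g_m$ by non-increasing value to her.

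Goods $g_x$ and $g_y$ with $x<y$ are *contested* if some agent strictly prefers $g_y$. Let $\Delta_a$ be the maximum of $|v_a(g_x)-v_a(g_y)|$ over all contested pairs, or zero if there are none. A position $p$ is *regular* if, for all agents $a$ and all $t\ge p$,
$$\left|\frac{v_a(g_t)}{v_a(g_p)}-\frac{v_1(g_t)}{v_1(g_p)}\right|\le\delta\qquad\text{and}\qquad v_a(g_p)>2\Delta_a. \tag{6}$$
Let $p^*$ be the first position that is not regular. For a position $p$, let $p^+$ be the first $t$ with $v_1(g_t)\le(1-5\delta)v_1(g_p)$. Each of these is $m+1$ if no such position exists. For regular $p$ and $t\ge p$, every ratio $v_a(g_t)/v_a(g_p)$ is

- **(P1)** at most $1+\delta$;
- **(P2)** at least $1-6\delta=1-1/n$ if $t<p^+$, and at most $1-4\delta$ if $t\ge p^+$;
- **(P3)** at least $1-2\delta$ if $g_p$ and $g_t$ are contested.

We first show how to pass regular positions without adding copies. Giving the next good to an unenvied bundle may violate EFX, because the rankings differ slightly. We avoid this by testing the bundle with a smaller good first.

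**Lemma 9.** *Let $1^+\le q\le p'\le p^*$, and suppose that $t^++n\le p^*$ whenever $q\le t<p'$. Suppose that $g_q,\dots,g_m$ are unallocated, and that every allocated good is fixed, is one of $g_1,\dots,g_{q-1}$, or is a copy of one of these. Then we can allocate $g_q,\dots,g_{p'-1}$, and possibly some later goods, so that no utility drops, no previously allocated good changes its bundle, and every bundle that receives a good is safe.*

*Proof.* Each bundle has at most one *temporary* good, and all its other goods are *permanent*. Initially, all allocated goods are permanent.

We process $t=q,\dots,p'-1$ in order. First declare permanent every temporary good that equals $g_t$ or is contested with $g_t$. Now each permanent good $h$ is fixed, is some $g_x$ with $x\le t$ or a copy of it, or is a later good contested with such a $g_x$. By (P1)–(P3) and the definition of $\Delta_a$, every agent has
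$$v_a(h)\ge(1-3\delta)\,v_a(g_t)\qquad\text{and}\qquad v_a(h)\ge v_a(g_t)-2\Delta_a. \tag{7}$$
For fixed $h$, this uses $v_a(g_t)\le1-4\delta$, which holds since $t\ge1^+$.

While $g_t$ is unallocated, reassign bundles along envy cycles until some bundle $X_j$ is not envied, and do the following.

*If $X_j$ has no temporary good*, consider the $n$ goods $g_{t^+},\dots,g_{t^++n-1}$. By (P2) and (7), every agent values each of them strictly less than every permanent good. So none is permanent, and at least one is unallocated. Add it to $X_j$ as a temporary good. It is everybody's least valuable good in the bundle, so the bundle is safe.

*If $X_j$ has a temporary good $z$*, replace $z$ by $g_t$ and declare $g_t$ permanent. The good $z$ comes after $g_t$ and is not contested with it, so the holder does not lose. The position of $z$ is regular, so $v_a(z)>2\Delta_a$. By (7), for each $h\in X_j-z$,
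$$v_a(X_j-z+g_t-h)\le v_a(X_j)\le u_a.$$
Removing $g_t$ also leaves an unenvied set. Hence the new bundle is safe.

The first case occurs at most $n$ times before $g_t$ is allocated. ∎

For $p\le\min\{p^*,m\}$, we define *view $p$* of the instance. Its pool is $\{g_p,\dots,g_m\}$. These goods and their added copies are loose, and all other goods are fixed. Agent $a$ measures values in units of $s_a(p)=\max_{t\ge p}v_a(g_t)$. By (P1), this is a valid Repair instance.

Let $E'=O^*(F)$ be $E$ plus the bound on the number of copies in Lemma 8. We have *reached* $p$ if the allocation is complete, its error in view $p$ is at most $E'$, and all copies added since forming the list are copies of $g_1,\dots,g_{p-1}$. Initially we have reached position 1.

A step is *cheap* if, in the original units, it adds $O^*(F)$ copies of listed goods, moves only listed goods and their copies, of total weight $O^*(F)$, and lowers utilities by $O^*(F)$. Since $s_a(p)\le1$, it suffices to verify these bounds in any view.

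**Lemma 10.** *Suppose that we have reached $p$. Let $p^+\le p'\le p^*$, and suppose that $t^++n\le p^*$ whenever $p^+\le t<p'$. Then a cheap step yields a complete EFX allocation or reaches $p'$.*

*Proof.* We work in view $p$. By Lemma 5, we may assume that the group is proportional. Set
$$M=2n(F+E),\qquad K=25n^2(B+M).$$
By (P1), $1/2\le v_a(g_p)\le1$. Thus we can *balance with $g_p$*, that is, apply Lemma 3 with $t_a=v_a(g_p)$ and pay in copies of $g_p$. This leaves envy at most $(1-1/n)v_a(g_p)$.

*Case 1: $w_1(\{g_{p'},\dots,g_m\})\ge K$.* Choose a subset $Q$ of these goods with $K\le w_1(Q)\le K+1$. By (1), every agent has $n^3\le v_a(Q)=O^*(F)$. Take $Q$ out and balance with $g_p$.

Now apply Lemma 3 with $t_a=v_a(Q)$ and $e=n^{-3}$. The real payments are at most $1/n$ each. Increase them equally until they sum to 1, and give each bundle the corresponding fraction of every good in $Q$. This fractional allocation is envy-free. After rounding, agent $a$ has envy at most $2n^2$ times her value for her best good in $Q$. So we have reached $p'$.

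*Case 2: $w_1(\{g_{p'},\dots,g_m\})<K$.* Let $q$ be the largest index in $[p^+,p']$ with $w_1(\{g_q,\dots,g_{p'-1}\})\ge K$, or $q=p^+$ if there is none. The set $\{g_q,\dots,g_m\}$ has $w_1$-value at most $2K+1$, so it is worth $O^*(F)$ to every agent. Take it out, balance with $g_p$, and apply Lemma 9. Let $U_j$ be the set of goods that bundle $j$ receives in that lemma.

All envy is now at most 1, and each bundle with $U_j\neq\emptyset$ is safe. If $q=p^+$, then the other bundles are safe too, since each of their goods is worth at least $(1-1/n)v_a(g_p)$ by (P2) and the bound on fixed goods.

*Case 2a: The allocation is not EFX.* Then $q>p^+$ and some $U_j$ is empty. Number the bundles so that the values $x_j=w_1(U_j)$ are non-decreasing. We have $x_1=0$ and $\sum_jx_j\ge K$.

We claim that some index $i$, smaller than the number of bundles, satisfies
$$w_a(U_h)\ge w_a(U_\ell)+M\quad\text{for all agents }a\text{ and all }\ell\le i<h.$$
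Otherwise, two applications of (1) give $x_{i+1}\le(1+1/n)^2x_i+3(B+M)$ for every $i$. As $(1+1/n)^{2n}<8$, this implies $\sum_jx_j\le24n^2(B+M)<K$, a contradiction.

Envy was at most 1 both before and after applying Lemma 9. So each agent who held a bundle $h>i$ before it now has margin at least $M-2$ over every bundle $\ell\le i$. These agents therefore hold exactly the bundles above $i$. Split the unallocated goods evenly and add $F+E$ coins to each bundle $\ell\le i$. The envy within each of the two parts is at most $1+2n^2$, and all margins between them are at least $F$. Lemma 4 yields a complete EFX allocation.

*Case 2b: The allocation is EFX.* If $p'=m+1$, then it is complete. Otherwise, pass to view $p'$, where we check the assumptions of Section 4.

All unallocated goods are loose. Goods that were fixed in view $p$ are large, by (P2). Suppose that some $g_x$ with $p\le x<p'$ is small. Then it is contested with some $g_y$ with $y\ge p'$. By (P3), it is worth at most $1/(1-2\delta)\le2$ to every agent, and so are its copies.

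Hence Lemma 8 applies. If its outcome is not EFX, delete the copies of $g_{p'},\dots,g_m$ that it added. The error is then at most $E'$, so we have reached $p'$. ∎

Close to $p^*$, the agents disagree enough to be separated.

**Lemma 11.** *If we have reached a position $p$ with $p\le p^*<p^+$, then a cheap step yields a complete EFX allocation.*

*Proof.* We have $s_a(p)\le3s_a(p^*)$. This is trivial for $p=p^*$ and follows from (P1) and (P2) otherwise. Pass to view $p^*$ and balance, so that the error is at most $n$.

Set $\varepsilon=\delta/(4n)$. We will find listed goods $g$ and $g'$, where $g'$ may be absent and then counts as worthless, such that two of the numbers $\varphi_a=w_a(g)-w_a(g')$ differ by at least $\varepsilon$ after truncation to $[0,1]$.

Suppose that the first condition in (6) fails at $p^*$, for some $a$ and $t$. We have $w_1(g_{p^*})\ge1/n$ and $w_1(g_t)\le w_1(g_{p^*})$. If $w_a$ and $w_1$ differed by at most $\varepsilon$ on both $g_{p^*}$ and $g_t$, then the two ratios in (6) would differ by at most $2\varepsilon/w_a(g_{p^*})\le4n\varepsilon=\delta$. So one of these two goods can serve as $g$, with $g'$ absent.

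Otherwise, the first condition holds and $v_a(g_{p^*})\le2\Delta_a$ for some $a$. Then $v_a(c)\le n(1+\delta)v_a(g_{p^*})\le3n\Delta_a$. Take a contested pair attaining $\Delta_a$, ordered so that $\varphi_a\ge1/(3n)$. As the pair is contested, some agent $b$ has $\varphi_b\le0$.

In both cases, some $\theta\in[0,1]$ has agents on both sides and distance at least $\varepsilon/(2n)$ from every $\varphi_a$. Let $N=\lceil2n(F+2n)/\varepsilon\rceil=O^*(F)$. Give $N$ copies of $g$ to each agent above $\theta$. Give $N$ copies of $g'$ and $\lfloor N\theta\rfloor$ coins to each agent below $\theta$. Copies of goods before position $p^*$ count as fixed.

Envy within the two parts is unchanged, and all margins between them are at least $F$. Apply Lemma 4. ∎

**Lemma 12.** *Every instance with one group, rank at most $d$, and error at most $E$ has a repair of cost $O^*(F)$.*

*Proof.* By Lemma 5, we may assume that the group is proportional in view 1. As long as the current position $p$ satisfies $p^+\le p^*$, apply Lemma 10. In the first application, let $p'$ be the least $t\ge1^+$ with $t=p^*$ or $t^++n>p^*$. In all later applications, let $p'=p^+$.

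After the second application, the position exceeds $p^*-n$. So there are at most $n+1$ applications. Unless one of them yields a complete EFX allocation, we finish with Lemma 11.

In total, we add $O^*(F)$ copies, move loose goods of weight $O^*(F)$, and lower utilities by $O^*(F)$. By (2), the moved goods are worth $O^*(F)$ to every agent. Hence margins also drop by $O^*(F)$. ∎

We can now prove our main result.

**Theorem 13.** *Let $n$ agents have additive, non-negative valuations over a finite set $P$ of goods. One can add at most $n^{O(n)}$ copies of goods in $P$ so that the enlarged set has a complete EFX allocation, in which an agent may hold several copies of a good. Moreover, given any complete EF1 allocation of $P$, this can be done so that no agent is worse off.*

*Proof.* Lemmas 6 and 12 give $F_d\le n^\gamma F_{d-1}$ for an absolute constant $\gamma$. Hence $F_{n-1}\le n^{\gamma n}$. A complete EF1 allocation always exists [17], so it suffices to prove the second statement.

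Assume first that all values are positive. Take $P$ as the pool, declare all goods loose, and put all agents into one group. The given allocation has error at most 1. Add $F_{n-1}$ coins to every bundle, which leaves the error unchanged, and repair the instance. The result is complete and EFX, no agent is worse off, and at most $(n^2+1)F_{n-1}$ copies were added.

If some values are zero, add $\varepsilon$ to every agent's value for one chosen good and $\varepsilon^2$ to her values for all others. For small $\varepsilon>0$, the given allocation has error at most $2\le E$, so the same argument applies. There are only finitely many ways to add this many copies and allocate the result. Thus one of them works for a sequence of values $\varepsilon\to0$. All required inequalities are weak, so they hold in the limit. ∎

## 6 Conclusion

For additive valuations, exact EFX can be reached not only by deleting but also by adding a number of goods that depends only on the number of agents. Observation 1 rules out the same statement for envy-freeness.

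The EFX conjecture asserts that no copies are needed at all. Our proof loses a polynomial factor in each of its $n-1$ levels, and a polynomial bound is a natural next target. It also remains open whether a bound in terms of $n$ holds when no agent may receive two instances of the same good, as in [1]. Finally, the exchanges in Lemma 7 are only shown to terminate. Can the copies and the allocation be found in polynomial time for a fixed number of agents?
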